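# On the Exact Errors of the Nyström and Column-Sampling Methods for Approximate Principal Components Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Nyström and column-sampling methods approximate the leading eigenvectors of a covariance matrix from $l$ of its $p$ columns. We find the exact asymptotic subspace error of both. The matrix is deterministic, its spectrum below an eigengap is arbitrary, and $l$ may be far smaller than $p$. We assume that $l$ is at least a constant multiple of the effective rank, and we impose a coherence condition that a randomized Hadamard transform always enforces. For every such matrix, column sampling is at least as accurate as the Nyström method, whose error is at most twice as large. Both constants are sharp. The ordering persists for population eigenvectors, and the errors can be estimated from the sampled columns alone. The main tool is a martingale that tracks the resolvent of a random principal submatrix up to the edge of its spectrum.

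## 1 Introduction

Principal components analysis (PCA) is often applied to data too large for an exact decomposition. A common remedy is to compute with a random subset of the covariates. The analyst then needs to know which approximation to use and how much it loses.

Let $\mathbf X\in\mathbb R^{n\times p}$ be the centered data and $S=n^{-1}\mathbf X^\top\mathbf X$. Scale $S$ so that its eigenvalues are $1=\lambda_1\ge\lambda_2\ge\cdots$, with eigenvectors $v_1,v_2,\dots$. PCA returns $\mathcal V_d=\operatorname{span}(v_1,\dots,v_d)$ and the corresponding left singular vectors $U_d$ of $\mathbf X$. We compare subspaces through their orthogonal projections:
$$\Delta(\mathcal G,\mathcal H)=\|\Pi_{\mathcal G}-\Pi_{\mathcal H}\|_F .$$

**The Problem.** Homrighausen and McDonald (2016) asked what the Nyström method costs in accuracy relative to column sampling, and how five approximations to $U_d$ compare. Column sampling won in all their simulations for $\mathcal V_d$, but their theory compares upper bounds and so cannot rank the errors. They also left open whether the ranking could reverse for population eigenvectors, and how dense sketches behave. We address all four questions.

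### 1.1 Approximation Methods

Let $J$ be a uniformly random $l$-subset of $\{1,\dots,p\}$, and put $\alpha=l/p$. Write $A_J$ for a principal submatrix and $v_J$ for a subvector, padded with zeros when needed. Let $L$ contain the columns of $S$ indexed by $J$.

**The Nyström method** takes the leading eigenvectors $w_1,\dots,w_d$ of $S_J$ and returns $\mathcal V_{nys,d}=\operatorname{span}(Sw_j)$.

**The column-sampling method** returns the span $\mathcal V_{cs,d}$ of the leading left singular vectors of $L$. This is again $\operatorname{span}(Sw_j)$, with $w_j$ now the leading eigenvectors of $L^\top L=(S^2)_J$.

### 1.2 Related Work

Kumar, Mohri and Talwalkar (2009) compared the two methods empirically. Bhattacharjee, Musco and Rutkowski (2026) and Qing (2026) give recent bounds for eigenvectors computed from sampled columns. Nakatsukasa and Tang (2026) compare extraction methods on a given subspace. Their Nyström method diagonalizes $LS_J^\dagger L^\top$, which is a different estimator.

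Exact limits are known when the matrix or its eigenvectors are random. Yang et al. (2021) and Romanov (2023) treat sketches of a low-rank signal plus independent noise. Belinschi et al. (2017) treat outliers of unitarily invariant models, and our column-sampling formula agrees with theirs in that setting.

For deterministic matrices, limiting spectral distributions of random submatrices were found by Magsino, Mixon and Parshall (2021) and Kunisky (2023); see also Anderson and Farrell (2014). Such limits do not exclude a few stray eigenvalues, so they do not determine the leading eigenvectors. Matrix Chernoff bounds (Tropp, 2012) control these eigenvalues but lose a factor $\log p$, which hides the effects studied here.

Our proof borrows the idea of moving a spectral parameter so that a resolvent becomes a martingale (von Soosten and Warzel, 2019). It is also related to the barrier method of Batson, Spielman and Srivastava (2012). The limiting equations are those of free compression (Nica and Speicher, 1996).

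### 1.3 Our Contribution

Theorem 5.1 gives the errors when the choice of columns is the only randomness. Theorem 5.2 ranks the methods for each individual spectrum. Both follow from Theorem 5.6, which concerns random principal submatrices in general and bounds their largest eigenvalue with no logarithmic loss. Proofs are in the appendices.

## 2 Approximate PCA

For $s\in\{1,2\}$, let $\theta_1\ge\dots\ge\theta_l$ be the eigenvalues of $(S^s)_J$, with unit eigenvectors $w_j$. For $\gamma\in\{\frac12,1,\frac32\}$, define
$$\mathcal V^{s,\gamma}=\operatorname{span}(S^\gamma w_1,\dots,S^\gamma w_d).$$
The matrix $n^{-1/2}\mathbf X$ equals $S^{1/2}$ followed by an isometry that takes right singular vectors to left ones. This family therefore also covers the approximations to $U_d$.

| Target | Approximation | $s$ | $\gamma$ |
|---|---|---|---|
| $V$ | $V_{nys}$ | 1 | 1 |
| $V$ | $V_{cs}$ | 2 | 1 |
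| $U$ | $\hat U$, the left singular vectors of the sampled columns of $\mathbf X$ | 1 | 1/2 |
| $U$ | $\hat U_{nys}$, spanning the range of $\mathbf XV_{nys}$ | 1 | 3/2 |
| $U$ | $\hat U_{cs}$, spanning the range of $\mathbf XV_{cs}$ | 2 | 3/2 |

The remaining approximations, $U_{nys}$ and $U_{cs}$, apply the methods of Section 1.1 to $Q=n^{-1}\mathbf X\mathbf X^\top$.

For $j\le d<k$, let $h_{jk}=\lambda_k^s/(\lambda_j^s-\lambda_k^s)$. With all sums over $k>d$, put
$$D_j=l-\sum h_{jk}^2+\frac{(l+\sum h_{jk})^2}{p-l},\qquad N_j=\sum\Big(\frac{\lambda_k}{\lambda_j}\Big)^{2\gamma}(1+h_{jk})^2,\qquad c_j^{s,\gamma}=\frac{D_j^+}{D_j^++N_j}. \tag{1}$$
We will show that $c_j^{s,\gamma}$ is asymptotically the squared length of the projection of $v_j$ onto $\mathcal V^{s,\gamma}$. In particular, component $j$ is lost entirely when $D_j\le0$.

## 3 Computations

Formula (1) involves the unknown spectrum of $S$. The following algorithm estimates $\lambda_j$ and $c_j^{s,1}$ from the sampled columns.

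> **Algorithm 1.** Input: $s$, $j\le d$, the eigenvalues $\theta_k$, and $Sw_j$.
> 1. Compute $m_r=\sum_{k=d+1}^l(\theta_j-\theta_k)^{-r}$ for $r=1,2$.
> 2. Set $\hat\lambda_j=\big(\theta_j+(p-l)/m_1\big)^{1/s}$.
> 3. Return $\hat\lambda_j$ and $\hat c_j=\hat\lambda_j^2\,\|Sw_j\|^{-2}\big(1+(p-l)m_2/m_1^2\big)^{-1}$.

This takes $O(p)$ additional operations per component. It is in the spirit of OptShrink (Nadakuditi, 2014) and free decompression (Ameli et al., 2025).

## 4 Examples

The values below are limits computed from the results of Section 5.

### 4.1 A two-level spectrum

Let $d=1$, let $m$ further eigenvalues equal $t\in(0,1)$, and let the rest vanish. Suppose $l\asymp m\ll p$. For $t=1/2$, formula (1) gives these squared overlaps.

| $l/m$ | $V_{nys}$ | $V_{cs}$ | $\hat U$ | $\hat U_{nys}$ | $\hat U_{cs}$ |
|---|---|---|---|---|---|
| 1/2 | 0 | 0.47 | 0 | 0 | 0.64 |
| 2 | 0.50 | 0.81 | 0.33 | 0.67 | 0.89 |
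| 10 | 0.90 | 0.96 | 0.82 | 0.95 | 0.98 |

For general $t$, the ratio of the errors of $V_{nys}$ and $V_{cs}$ tends to $1+t$ as $l/m$ grows. For $U$ the ratio is unbounded: if $l/m=t^2$ and $t$ is small, then $\hat U_{nys}$ has overlap $0$ while $\hat U_{cs}$ has overlap $1-O(t)$.

### 4.2 Unbalanced matrices

Without some condition on $S$, either method can be much worse than the other. Fix $\alpha<1/100$, and let $S=S_1\oplus S_2$ with blocks of size $p/2$. Let $v$ be the constant unit vector in the first block.

If $S_1=vv^\top$ and $S_2=2\alpha I$, then column sampling recovers $v$ exactly and the Nyström vector is orthogonal to it.

Now let $S_1=vv^\top+9\alpha(I-vv^\top)$ and $S_2=P/2$, where $P$ is a Haar projection onto a fraction $9\alpha$ of the dimensions. The top eigenvalue of the first block of $(S^s)_J$ tends to $\alpha+(1-\alpha)(9\alpha)^s$. For the second block it is asymptotically at most $8\alpha$ when $s=1$, by Remark 5.1. It is at least the diagonal entry $9\alpha/4$ when $s=2$. Hence column sampling has overlap $0$, while the Nyström method has squared overlap at least $1/(1+81\alpha)$.

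## 5 Theoretical results

Fix $d$ and $\epsilon>0$, and let $p\to\infty$. The matrix $S$ and the number $l$ may depend arbitrarily on $p$, subject to two conditions.

**Condition 1.** $\lambda_d-\lambda_{d+1}\ge\epsilon$, and $\max\{p^\epsilon,\ \epsilon\operatorname{tr}S\}\le l\le(1-\epsilon)p$.

**Condition 2.** For all $i,j$ and $1\le k\le\log p$,
$$\big|(S^k)_{ij}-I_{ij}\operatorname{tr}(S^k)/p\big|\le\alpha p^{-\epsilon}.$$

The off-diagonal part of Condition 2 is a coherence bound. The diagonal part says that the covariates are balanced, and it is the only part violated in Section 4.2.

**Theorem 5.1 (Exact errors).** *Under Conditions 1 and 2, the space $\mathcal V^{s,\gamma}$ has dimension $d$ with probability tending to one. For any deterministic unit vector $b$,*
$$\|\Pi_{\mathcal V^{s,\gamma}}b\|^2=\sum_{j\le d}c_j^{s,\gamma}(b^\top v_j)^2+o_P(1).$$
*In particular, $\Delta(\mathcal V_d,\mathcal V^{s,\gamma})^2=2\sum_{j\le d}(1-c_j^{s,\gamma})+o_P(1)$.*

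When $l=o(p)$, the Nyström error simplifies to
$$\Delta(\mathcal V_d,\mathcal V_{nys,d})^2=2\sum_{j\le d}\min\Big\{1,\ \frac1l\sum_{k>d}\frac{\lambda_k^2}{(\lambda_j-\lambda_k)^2}\Big\}+o_P(1).$$

**Theorem 5.2 (Comparison).** *For every spectrum, $c_j^{1,\gamma}\le c_j^{2,\gamma}$ and $1-c_j^{1,1}\le4(1-c_j^{2,1})$. Hence, under Conditions 1 and 2 and up to $o_P(1)$ terms,*
$$\Delta(\mathcal V_d,\mathcal V_{cs,d})\le\Delta(\mathcal V_d,\mathcal V_{nys,d})\le2\,\Delta(\mathcal V_d,\mathcal V_{cs,d}).$$
*Both constants are sharp. Moreover, for any deterministic subspace $\mathcal T$ of bounded dimension, again up to $o_P(1)$ terms,*
$$\Delta(\mathcal T,\mathcal V_d)\le\Delta(\mathcal T,\mathcal V_{cs,d})\le\Delta(\mathcal T,\mathcal V_{nys,d}).$$

Conditioning on the data, we may take $\mathcal T$ to be the population eigenspace. The ranking therefore does not reverse at the population level.

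**Corollary 5.3 (Approximations to $U$).** *Suppose $S$ and $Q$ both satisfy the conditions, with $n$ in place of $p$ for $Q$. The following hold up to $o_P(1)$ terms.*

1. *$\hat U_{cs}$ is at least as accurate as $\hat U_{nys}$, which is at least as accurate as $\hat U$.*
2. *If $n\ge p$, then $\hat U_{nys}$ is at least as accurate as $U_{nys}$, and $\hat U_{cs}$ is the best of the five.*
3. *If $n\le p$, then $\hat U$ is the worst of the five. When $n<p$, the approximations $U_{nys}$ and $U_{cs}$ can be strictly better than $\hat U_{nys}$ and $\hat U_{cs}$, respectively.*

**Corollary 5.4 (Error estimation).** *Under Conditions 1 and 2, if $D_j\ge\epsilon l$, then Algorithm 1 gives $\hat\lambda_j=\lambda_j+o_P(1)$ and $\hat c_j=c_j^{s,1}+o_P(1)$.*

**Corollary 5.5 (Dense sketches).** *Let $O$ be Haar orthogonal, or let $O=\Xi H$, where $\Xi$ is a uniform signed permutation and $H$ is a normalized Hadamard matrix. Apply the methods to $O^\top SO$ and rotate back. Then Theorems 5.1 and 5.2 and Corollary 5.4 hold under Condition 1 alone.*

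The next theorem drives these results. Let $u_1,\dots,u_p$ be independent and uniform on $(0,1)$, and put $J_a=\{i:u_i<a\}$.

**Theorem 5.6 (Resolvent martingale).** *Fix $\kappa\in(0,1)$, and let $1/p\le\alpha\le1-\kappa$. Let $G$ be deterministic and positive definite, with*
$$\|G\|\le1/\kappa,\qquad|G_{ij}-I_{ij}|\le\alpha p^{-\kappa},\qquad(1-\alpha)\max_i\sum_{j\ne i}G_{ij}^2\le(1-\kappa)\alpha .$$
*Define $\hat G_a=\big((G^{-1})_{J_a}-(1-a)I\big)^{-1}$ on $J_a$. There is a nonnegative definite martingale $\Gamma_a$, indexed by $a$ decreasing from $1$ to $\alpha$, such that $\Gamma_1=G$ and the following hold.*

*(a) With probability tending to one, for all $a$, the matrix $\hat G_a$ is positive definite on $J_a$, $\ a\|\hat G_a-\Gamma_a\|\le p^{-\kappa/2}$, and $\max_{i\in J_a}|a(\hat G_a)_{ii}-1|=o(1)$.*

*(b) Let $b$ and $\xi$ be deterministic vectors of bounded norm, with $\|Gb\|_\infty^2\le\alpha p^{-\kappa}$. Let $A$ be either $I$ or a deterministic nonnegative definite matrix with $\|A\|=O(1)$ and $\max_iA_{ii}=O(\alpha)$. Put $A_a=A-(1-a)\operatorname{diag}(GAG)$. Then, uniformly in $a$,*
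$$\xi^\top\hat G_ab=\xi^\top Gb+o_P(1),\qquad b^\top\hat G_aA_a\hat G_ab=b^\top GAGb+o_P(1).$$

*(c) For such $b$ and $\alpha\le a''\le a'\le1$,*
$$\mathbb E\sup_{a''\le a\le a'}\|(\Gamma_a-\Gamma_{a'})b\|^2\le C(1/a''-1/a').$$

**Remark 5.1.** Let $P$ be a projection of rank $\beta p$ with $|P_{ij}-\beta I_{ij}|\le p^{-\epsilon}$, such as the normalized Gram matrix of an equiangular tight frame. Fix $\alpha$ and $\beta$ with $\alpha+\beta<1$. The proof of (7) below applies with $d=0$ and $B=P$. Minimizing over $z>1$ gives
$$\lambda_{\max}(P_J)\le\big(\sqrt{\alpha(1-\beta)}+\sqrt{\beta(1-\alpha)}\big)^2+o_P(1).$$
This is the upper edge of the MANOVA law studied by Kunisky (2023).

**Remark 5.2.** When both errors are very small, the same constants arise from first-order perturbation theory, without Condition 2. Let $\mathcal E=S^{1/2}(\alpha^{-1}I_J-I)S^{1/2}$. Then $\mathcal V_{nys,d}$ is $S^{1/2}$ times the leading eigenspace of $S+\mathcal E$, and $\mathcal V_{cs,d}$ is the leading eigenspace of $S^2+S^{1/2}\mathcal ES^{1/2}$. They tilt $v_j$ toward $v_k$ by
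$$\frac{\sqrt{\lambda_k/\lambda_j}\;v_k^\top\mathcal Ev_j}{\lambda_j-\lambda_k}\qquad\text{and}\qquad\frac{\sqrt{\lambda_j\lambda_k}\;v_k^\top\mathcal Ev_j}{\lambda_j^2-\lambda_k^2},$$
with total remainder $O(\|\mathcal E\|^2)$. The ratio of these coefficients is $1+\lambda_k/\lambda_j\in[1,2]$.

## 6 Discussion

For balanced and incoherent covariates, or after a randomized rotation, the Nyström method loses at most a factor of two on the loadings. On the principal components themselves, it can fail completely while column sampling is nearly exact.

Several cases remain open. We keep $d$ and the eigengap fixed, so we do not explain the change of behavior at larger $d$ in the banded simulations of Homrighausen and McDonald. We also do not treat $l\ll\operatorname{tr}S$. For unbalanced matrices no ranking holds. Since any positive definite matrix can be rescaled to have unit diagonal, Theorem 5.6 may still lead to exact errors there.

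## Appendix A: Proof of Theorem 5.6

Write $a=e^{-t}$ with $0\le t\le T=\log(1/\alpha)\le\log p$. In time $t$, each index leaves $J=J_a$ at rate one. Matrices and sums below are restricted to the current $J$. Put
$$\chi=\alpha/a\le1,\qquad\mu=p^{-\kappa},\qquad K=p^{\kappa/20},$$
so that $\int_0^T\chi\,dt=1-\alpha$. Fix an even $q$ with $K^{q/2}\ge p^3$. We write "w.h.p." for "with probability tending to one".

**The process.** Start from $\Gamma=G$, and let $Y_k=\Gamma e_ke_k^\top\Gamma/\Gamma_{kk}$. Between removals, let $\dot\Gamma=\sum_kY_k$. When $k$ is removed, replace $\Gamma$ by $\Gamma-Y_k$. The continuous motion exactly compensates the jumps. By the Schur complement formula, $\Gamma$ stays positive definite on $J$, and
$$\Gamma^{-1}=(G^{-1})_J-\operatorname{diag}\Big(\int_0^t\frac{dt'}{\Gamma_{ii}(t')}\Big). \tag{2}$$

Let $R=a\Gamma$, $E=R-I$, $\sigma_i=\chi^{-1}\sum_{j\ne i}R_{ij}^2$ and $\sigma=\max_i\sigma_i$. Stop at time $T$, or earlier if one of the following fails:
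$$\|R\|<K,\qquad\max_{i\ne j}|R_{ij}|<\chi\mu K,\qquad\max_i|E_{ii}|<\chi\mu K^2,\qquad\sigma<2/\kappa^2. \tag{3}$$
The stopped process is the martingale $\Gamma_a$. Steps 1–4 show that, w.h.p., all of (3) still holds at the stopping time, which is therefore $T$.

"Drift" means the generator of the process, including the mean effect of jumps. The quantities $R_{ii}$, $\sigma_i$ and $\varepsilon_i$ (defined in Step 6) are followed only while $i\in J$. For them we omit the jump caused by removing $i$.

We use Freedman's inequality in the following form.

**(F)** If, at each time in $[0,t_1]$, the squares of the possible jumps sum to at most $\chi\varrho^2$, then the martingale part stays below $C\varrho\log p$ in absolute value on $[0,t_1]$, with probability at least $1-p^{-3}$.

Indeed, the jumps are then at most $\varrho$ and the predictable variation is at most $\varrho^2$.

**Step 1: the norm.** Let $F=\operatorname{tr}E^q$ and $x=R^{1/2}e_k/\sqrt{R_{kk}}$, a unit vector. Removing $k$ replaces $R$ by $R^{1/2}(I-xx^\top)R^{1/2}$. Its eigenvalues on $J\setminus\{k\}$ are those of $R$ compressed to $x^\perp$. So $F$ becomes
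$$\operatorname{tr}\big[E(I-xx^\top)\big]^q=F-q\,x^\top E^qx+\mathrm{rem}_k .$$
Here $\mathrm{rem}_k$ is a sum of at most $2^q$ signed products of $r\ge2$ factors
$$x^\top E^{\nu}x=\big[(E^\nu)_{kk}+(E^{\nu+1})_{kk}\big]/R_{kk},$$
whose exponents $\nu\ge1$ sum to $q$.

By (3), $|E_{kk}|\le\chi$ and $(E^2)_{kk}\le C\chi$. For $\nu,\nu'\ge2$, log-convexity of moments gives
$$(|E|^\nu)_{kk}(|E|^{\nu'})_{kk}\le(E^2)_{kk}(|E|^{\nu+\nu'-2})_{kk}.$$
Expand each product and merge its factors with these bounds. Each term is at most $C\chi^{r-1}$ times a single moment of order at most $q-r+2\le q$. Hence $|\mathrm{rem}_k|\le C\chi(1+(E^q)_{kk})$.

Between jumps, $\dot R=-R+\sum_kRe_ke_k^\top R/R_{kk}$. Since $R-E=I$, the drift of $F$ is
$$q\sum_k(E^{q-1}R)_{kk}(R_{kk}^{-1}-1)+\sum_k\mathrm{rem}_k\le C\chi(F+p).$$
By Gronwall's inequality, the stopped $F$ has mean at most $Cp$. Markov's inequality gives $\|R\|<K$ w.h.p.

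**Step 2: off-diagonal entries.** Let $\Psi=\sum_{i\ne j}(a^2\Gamma_{ij})^q$. The factor $a^{2q}$ contributes $-2q\Psi$ to the drift. The indices $k\in\{i,j\}$ contribute $2(q-1)\Psi$.

For any other $k$, the jump of $\Gamma_{ij}$ is $-\Gamma_{kj}R_{ik}/R_{kk}$, and its linear effect is compensated. By Young's inequality, the Taylor remainder in $\Gamma_{ij}^q$ is at most $CR_{ik}^2(\Gamma_{ij}^q+\Gamma_{kj}^q)$. Summing and using the bound on $\sigma$, the drift of $\Psi$ is at most $C\chi\Psi$.

The stopped $\Psi$ therefore has mean at most $Cp^2(\alpha\mu)^q$. Markov's inequality gives the second bound in (3).

**Step 3: diagonal entries.** The drift of $R_{ii}$ is zero. Its jumps are $-R_{ik}^2/R_{kk}$, and their squares sum to at most $C\chi(\chi\mu K)^2$. Apply (F) with $t_1=1,2,\dots,\lfloor T\rfloor$ and $T$. W.h.p., $|E_{ii}|\le C\chi\mu K\log p$ for all $i$ and $t$. This gives the third bound in (3).

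**Step 4: row sums.** We have $\sigma_i=\alpha^{-1}a^3\sum_{j\ne i}\Gamma_{ij}^2$. The factor $a^3$ contributes $-3\sigma_i$ to the drift, and the term $Y_i$ in $\dot\Gamma$ contributes $2\sigma_i$. The other indices contribute
$$\frac1\chi\sum_{k\ne i}\sum_{j\ne i}\frac{R_{ik}^2R_{kj}^2}{R_{kk}^2}\le\sigma_i+(1+o(1))\chi\sigma^2,$$
where the first term on the right comes from $j=k$. The total drift is thus at most $(1+o(1))\chi\sigma^2$.

Let $n_i=Re_i-R_{ii}e_i$, so that $\|n_i\|^2\le C\chi$. The jump of $\sigma_i$ at $k$ is
$$\chi^{-1}\big[-2R_{ik}(Rn_i)_k/R_{kk}+O(R_{ik}^2)\big].$$
These have squares summing to at most $C\chi\mu^2K^4$. By (F), w.h.p.,
$$\sigma(t)\le\frac{1-\kappa}{1-\alpha}+o(1)+(1+o(1))\int_0^t\chi\sigma^2\,dt'.$$
Comparison with the corresponding differential equation gives
$$\frac1{\sigma(t)}\ge\frac{1-\alpha}{1-\kappa}-(1-\alpha)-o(1)\ge\kappa^2-o(1).$$
This is the last bound in (3).

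The integral in (2) now equals $1-a+O(\alpha\mu K^2\log p)$. Since $\|\Gamma\|\le K/a$, a Neumann series shows that $\hat G_a$ is positive definite and that $a\|\hat G_a-\Gamma\|\le C\mu K^4\log p$. This proves (a).

**Step 5: linear forms.** Let $y=\Gamma b$. Its jump at $k$ is $-y_kRe_k/R_{kk}$. The drift of $\|y\|^2$ is therefore at most $(1+C\chi)\|y\|^2$. It follows that $\mathbb E\|y\|^2\le C/a$, and Doob's inequality gives (c).

The computation of Step 2 also bounds the drift of $\sum_i(ay_i)^q$ by $C\chi$ times itself. By the maximal inequality for nonnegative supermartingales, w.h.p.,
$$\|y\|^2\le K/a,\qquad\max_iy_i^2\le\alpha\mu K/a^2\qquad\text{for all }t. \tag{4}$$
For the remaining estimates, we also stop if (4) fails.

The martingale $\xi^\top y$ has variation rate
$$\sum_ky_k^2(R\xi)_k^2/R_{kk}^2\le C\alpha\mu K^3\|\xi_J\|^2/a^2 .$$
This has mean at most $C\chi\mu K^3$. Hence $\xi^\top y=\xi^\top Gb+o_P(1)$ uniformly in $t$.

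**Step 6: quadratic forms.** Let $\beta_i=(GAG)_{ii}$. If $A=I$, then $\beta_i=1+O(\alpha)$, and we put $A'=0$. Otherwise $\beta_i=O(\alpha)$, and we put $A'=A$. In both cases, $A_a-A'$ is diagonal with entries $O(a)$.

The matrix Chernoff inequality states that independent nonnegative definite $p\times p$ matrices of norm at most $\varrho$, whose sum has mean of norm at most $\varrho$, have a sum of norm at most $C\varrho\log p$ with probability at least $1-p^{-3}$. Apply it to $\sum_{i\in J}A'^{1/2}e_ie_i^\top A'^{1/2}$ at dyadic values of $a$, and use monotonicity in between. W.h.p., both $\|A'_J\|$ and $\|(A_a)_J\|$ are at most $aK$ for all $a$. Stop if this fails.

Let $W=RA_aR$. Expanding $Re_i=R_{ii}e_i+n_i$ and using $\|A'_Je_i\|^2\le\|A'_J\|A'_{ii}$ gives
$$\sum_{k\ne i}W_{ik}^2\le CK^4a\alpha,\qquad|W_{kk}|\le aK^3. \tag{5}$$
The drift of $\Gamma A_a\Gamma$ is
$$\sum_kY_kA_aY_k-a\,\Gamma\operatorname{diag}(\beta)\Gamma=\sum_k\rho_k\,\Gamma e_ke_k^\top\Gamma,\qquad\rho_k=\frac{W_{kk}}{R_{kk}^2}-a\beta_k .$$

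We show that $\rho_k$ is small. Put $\varepsilon_i=W_{ii}-a\beta_i$, which vanishes at $t=0$. By (3), $|\rho_k|\le2|\varepsilon_k|+C\alpha\mu K^2$. The drift of $\varepsilon_i$ is
$$(1-R_{ii}^2)a\beta_i+\sum_{k\ne i}R_{ik}^2\rho_k=O\big(\alpha\mu K^2+\chi\max_k|\varepsilon_k|\big).$$
Its jumps are $-2R_{ik}W_{ik}/R_{kk}+R_{ik}^2W_{kk}/R_{kk}^2$. By (3) and (5), their squares sum to at most $C\chi(\alpha\mu K^4)^2$. Then (F) and Gronwall's inequality give $\max_k|\rho_k|\le\alpha\mu K^5$ w.h.p.

By (4), the drift $\sum_k\rho_ky_k^2$ of $y^\top A_ay$ is now at most $\chi\mu K^6$ in absolute value. The jumps of $y^\top A_ay$ are
$$-2y_k(RA_ay)_k/R_{kk}+y_k^2W_{kk}/R_{kk}^2,$$
with squares summing to at most $C\chi\mu K^8$. Hence $y^\top A_ay=b^\top GAGb+o_P(1)$ uniformly in $t$.

Finally, $\|b_{J_a}\|^2/a$ and $\|\xi_{J_a}\|^2/a$ are nonnegative martingales, so their suprema are $O_P(1)$. By (a), $\|\hat G_ab-y\|=O_P(K^{-10}a^{-1/2})$ uniformly in $a$. Replacing $y$ by $\hat G_ab$ therefore changes both forms by $o_P(1)$. This proves (b). ∎

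## Appendix B: Proof of Theorem 5.1

It suffices to argue along subsequences. Assume that $\alpha$ converges and that $\lambda_j\to\bar\lambda_j$ for $j\le d+1$. Put $z_j=\bar\lambda_j^s$, $V=[v_1,\dots,v_d]$ and $S_0=S-\sum_{j\le d}\lambda_jv_jv_j^\top$.

Realize the sample as $J=J_{a^*}$, where $a^*$ is the $(l+1)$th smallest $u_i$. Then $a^*/\alpha\to1$ in probability.

**Step 1: functions of $S$.** Let $\psi$ be analytic near $[0,\bar\lambda_{d+1}]\cup[\bar\lambda_d,1]$. We claim that, for some $\kappa>0$,
$$|\psi(S)_{ij}-I_{ij}\operatorname{tr}\psi(S)/p|\le\alpha p^{-\kappa}. \tag{6}$$

Write $\psi(t)=\psi(0)+t\psi_1(t)$. By the Bernstein–Walsh theorem, a polynomial of degree $m$ approximates $\psi_1$ within $Ce^{-m/C}$ on slightly larger intervals. Its coefficients are at most $C^m$. Since $S_{ii}\le C\alpha$, Condition 2 bounds the left side of (6) by $C\alpha(C^mp^{-\epsilon}+e^{-m/C})$. Take $m$ to be a small multiple of $\log p$.

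Choosing $\psi$ to be $0$ on the first interval and $1$ on the second gives $\|v_j\|_\infty^2\le\alpha p^{-\kappa}$ for $j\le d$, after decreasing $\kappa$. Chebyshev's inequality then gives $V_J^\top V_J=\alpha(I+o_P(1))$.

**Step 2: resolvents.** Let $B=S_0^s$. For $z>z_{d+1}$, put
$$g(z)=p^{-1}\operatorname{tr}(z-B)^{-1},\qquad\omega_a(z)=z-\frac{1-a}{g(z)},\qquad G=\frac{(z-B)^{-1}}{g(z)} .$$
Then $\hat G_a=g^{-1}(\omega_a-B_{J_a})^{-1}$ and $\omega_a'=1-(1-a)\operatorname{tr}(G^2)/p$.

The function $\omega_a$ is convex, because $1/g$ is a harmonic mean of affine functions. Since $\operatorname{tr}B=O(l)$, the functions $\omega_\alpha/\alpha$ and their derivatives are locally bounded. Along a further subsequence, $g$ converges and $\omega_\alpha/\alpha\to\phi$, together with their derivatives. The limit $\phi$ is convex, and $\phi'(z)\to1$ as $z\to\infty$. Write $\omega=\omega_{a^*}$, so that also $\omega/\alpha\to\phi$ in probability.

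Call $z$ *stable* if $\phi'(z)>0$. By (6),
$$(1-a)\sum_{j\ne i}G_{ij}^2=a-\omega_a'(z)+o(\alpha).$$
At a stable $z$, Theorem 5.6 therefore applies, even with $\alpha$ replaced by a slightly smaller constant multiple. In particular, it applies at $a=a^*$. Positivity of $\hat G_{a^*}$ gives
$$\lambda_{\max}(B_J)\le\alpha\big(\phi(z)+o_P(1)\big). \tag{7}$$

This extends to every $z>z_{d+1}$. If $z$ is not stable, then $\phi$ attains its minimum at the largest zero of $\phi'$, which is a limit of stable points.

The same proof gives (7), with the corresponding $\phi$, for $B=S_0^s-S_0^3$ and for samples $J_{(1+\eta)\alpha}$ with $\eta>0$ small. The case $s=1$ and Step 1 give, w.h.p. and for either sample,
$$\|(S^{2\gamma})_J\|\le\|S_J\|\le C\alpha. \tag{8}$$

For stable $z$ and $j\le d$, define
$$y_j(z)=z(\omega-B_J)^{-1}(v_j)_J .$$
This equals $\hat G_{a^*}b$ for $b=zg\,v_j$, and $Gb=v_j$. Apply Theorem 5.6(b) with $A=I$ and $A=S^{2\gamma}$, using polarization. By (6), $\operatorname{diag}(GAG)$ is constant up to $o(\alpha)$. For deterministic $\xi$ of bounded norm, we obtain
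$$\xi^\top y_j=\xi^\top v_j+o_P(1),\qquad\omega'\,y_j^\top y_k=I_{jk}+o_P(1), \tag{9}$$
$$y_j^\top S^{2\gamma}y_k=I_{jk}\Big(\lambda_j^{2\gamma}+\frac{(1-\alpha)\operatorname{tr}(G^2S^{2\gamma})}{p\,\omega'}\Big)+o_P(1). \tag{10}$$

Since $S^s=B+\sum_{k\le d}\lambda_k^sv_kv_k^\top$, equation (9) implies
$$\big\|(\omega-(S^s)_J)y_j(z)-(z-z_j)(v_j)_J\big\|=o_P(\sqrt\alpha). \tag{11}$$

Let $\Theta=\operatorname{diag}(\lambda_1^s,\dots,\lambda_d^s)$. The number of $\theta_k$ above $\omega(z)$ equals the number of eigenvalues above one of
$$\Theta^{1/2}V_J^\top(\omega-B_J)^{-1}V_J\Theta^{1/2}.$$
By (9), this matrix tends to $\operatorname{diag}(z_j/z)$. Thus, for stable $z\notin\{z_1,\dots,z_d\}$, w.h.p.,
$$\#\{k:\theta_k>\omega(z)\}=\#\{j\le d:z_j>z\}. \tag{12}$$

At $z=\lambda_j^s$ we have $pzg=p+\sum_kh_{jk}$. Substitution gives
$$\omega_\alpha'(\lambda_j^s)=\frac{(p-l)D_j}{(p+\sum_kh_{jk})^2}. \tag{13}$$
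So $z_j$ is stable exactly when $\lim D_j/l>0$. In that case, the bracket in (10) at $z=z_j$ equals $\lambda_j^{2\gamma}(1+N_j/D_j)+o_P(1)$.

By convexity, the indices $j\le d$ with $z_j$ stable form an initial segment $1,\dots,d'$, possibly empty.

**Step 3: the stable components.** For $j\le d'$, write $y_j=y_j(z_j)$. By (9) and (11), $y_j/\|y_j\|$ is an approximate eigenvector of $(S^s)_J/\alpha$ with eigenvalue $\phi(z_j)$. These vectors are asymptotically orthonormal: use (9) when $z_j=z_k$, and the distinct eigenvalues otherwise.

Apply (12) at a stable point just below $z_{d'}$. It shows that $\operatorname{span}(w_1,\dots,w_{d'})$ is within $o_P(1)$ of $\operatorname{span}(y_1,\dots,y_{d'})$.

We also need
$$y_j^\top S^{2\gamma}y_k=o_P(1)\qquad(j\ne k). \tag{14}$$
For $z_j=z_k$ this is (10). For $z_j\ne z_k$, let $\Gamma$ and $\tilde\Gamma$ be the processes of Appendix A at $z_j$ and $z_k$, driven by the same removals. Write $y=\Gamma b$ and $\tilde y=\tilde\Gamma\tilde b$ for the corresponding vectors, so that $y(0)=v_j$ and $\tilde y(0)=v_k$. Let $A=S^{2\gamma}$. Then $y^\top A\tilde y$ and $y^\top\tilde y$ both start at zero.

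Repeat Step 6 of Appendix A with $W=RA_a\tilde R$ and $\beta_i=(GA\tilde G)_{ii}$. Now
$$\rho_k=\frac{W_{kk}}{R_{kk}\tilde R_{kk}}-a\beta_k,$$
and the drift of $\varepsilon_i$ is $(1-R_{ii}\tilde R_{ii})a\beta_i+\sum_{k\ne i}R_{ik}\tilde R_{ik}\rho_k$. Bound (5) holds for both the rows and the columns of $W$. Every estimate then carries over by the Cauchy–Schwarz inequality, and we get $y_j^\top A_{a^*}y_k=o_P(1)$.

By (6), $\beta_i$ is a constant of order $\alpha$, up to $o(\alpha)$. Since $y_j^\top y_k=o_P(1/\alpha)$, this proves (14).

By (8), the map $w\mapsto S^\gamma w/\sqrt\alpha$ is bounded on vectors supported on $J$. Hence $S^\gamma\operatorname{span}(w_1,\dots,w_{d'})$ is within $o_P(1)$ of the span of the asymptotically orthogonal vectors $S^\gamma y_j$. By (9) and (10), the squared projection of a unit vector $b$ onto this space is
$$\sum_{j\le d'}c_j^{s,\gamma}(b^\top v_j)^2+o_P(1). \tag{15}$$

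**Step 4: the remaining components.** Suppose $d'<d$. Let $z_*\ge z_{d'+1}$ be the largest zero of $\phi'$, and put $\phi_*=\phi(z_*)$. Let $\mathcal W=\operatorname{span}(w_{d'+1},\dots,w_d)$. We show that $S^\gamma\mathcal W$ contributes nothing.

*The eigenvalues.* For $z>z_*$, equation (9) gives
$$V_J^\top(\omega-B_J)^{-2}V_J=(I+o_P(1))/(z^2\omega').$$
By Step 1 and the min-max principle, $B_J/\alpha$ has $d$ eigenvalues that are at least $\phi(z)-z\sqrt{\phi'(z)}-o_P(1)$. So does $(S^s)_J/\alpha$, since $S^s\succeq B$. Let $z\downarrow z_*$ and use (12). This gives $\theta_j/\alpha\to\phi_*$ for $d'<j\le d$.

*Overlap with $V$.* For such $j$, take the inner product of (11), for index $k$, with $w_j$. By (9) and convexity,
$$|z-z_k|\,\frac{|w_j^\top v_k|}{\sqrt\alpha}\le\frac{\phi(z)-\phi_*}{\sqrt{\phi'(z)}}+o_P(1)\le(z-z_*)\sqrt{\phi'(z)}+o_P(1).$$
The ratio $(z-z_*)/|z-z_k|$ stays bounded as $z\downarrow z_*$. Hence $V^\top w_j=o_P(\sqrt\alpha)$. Uniformly over unit $w\in\mathcal W$, it follows that
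$$w^\top Bw=\alpha(\phi_*+o_P(1)). \tag{16}$$

*A lower bound on the norm.* For $d'<j\le d$, we have $D_j\le o(l)$. So $\sum_kh_{jk}^2\ge(1-o(1))l$, and hence $\operatorname{tr}S_0^2\gtrsim l$. By the Cauchy–Schwarz inequality,
$$\operatorname{tr}S_0^3\ge(\operatorname{tr}S_0^2)^2/\operatorname{tr}S_0\gtrsim l .$$
In particular, $N_j\gtrsim l$ and $c_j^{s,\gamma}\to0$.

Replacing $B$ by $B-S_0^3$ decreases $g(z_*)$ by at least a constant times $\alpha$. It therefore strictly decreases $\phi(z_*)$. Subtract (7) for this matrix from (16). W.h.p., every unit $w\in\mathcal W$ satisfies
$$\|S^\gamma w\|^2\ge w^\top S_0^3w\gtrsim\alpha. \tag{17}$$

*Orthogonality.* Fix a small $\eta>0$, and let $a'=(1+\eta)\alpha$. Suppose $\xi$ is determined by the removals down to level $a'$, and $\|\xi_{J_{a'}}\|^2=O_P(\alpha)$. We claim that
$$\sup_{w\in\mathcal W,\ \|w\|=1}|w^\top\xi|=o_P(\sqrt\alpha). \tag{18}$$

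Since $\operatorname{tr}(G^2)/p\ge1$, the limit of $\omega_{a'}/\alpha$ has slope at least $\eta$ at $z_*$. Apply (7) to $J_{a'}$ at a point just below $z_*$. For each $z\in(z_*,z_*+1)$, this gives $\|\hat G_{a'}\|\le C_\eta/\alpha$ w.h.p., with $C_\eta$ independent of $z$.

For $a\le a'$, the process $\xi^\top\Gamma_a\xi$ is conditionally a nonnegative martingale. Doob's inequality and Theorem 5.6(a) give $\xi^\top\hat G_{a^*}\xi=O_P(1)$, with limiting tail bounds independent of $z$. By the Cauchy–Schwarz inequality and (16),
$$(w^\top\xi)^2\le(w^\top\hat G_{a^*}^{-1}w)(\xi^\top\hat G_{a^*}\xi)=g(z)\,\alpha\big(\phi(z)-\phi_*+o_P(1)\big)\,\xi^\top\hat G_{a^*}\xi .$$
Letting $z\downarrow z_*$ proves (18).

Take first $\xi=S^\gamma b$. By (17), $S^\gamma\mathcal W$ is asymptotically orthogonal to $b$.

Next take $\xi=S^{2\gamma}y_k'$ for $k\le d'$, where $y_k'$ is the vector $y_k$ computed from $J_{a'}$. By (8), this $\xi$ satisfies the hypothesis of (18). Theorem 5.6(c) gives
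$$\sqrt\alpha\,\|y_k-y_k'\|=O_P(\sqrt\eta)+o_P(1).$$
Using (8) and letting $\eta\downarrow0$, we get $w^\top S^{2\gamma}y_k=o_P(\sqrt\alpha)$.

Thus $S^\gamma\mathcal W$ has dimension $d-d'$ and is asymptotically orthogonal both to $b$ and to the space of Step 3. Together with (15), this proves the first assertion. Taking $b=v_1,\dots,v_d$ gives the second. ∎

## Appendix C: Remaining proofs

**Proof of Theorem 5.2.** Fix $j$. Let $t$ be uniform on the $p$ numbers consisting of $d$ zeros and the ratios $\lambda_k/\lambda_j$ for $k>d$. Put
$$Z_s=\mathbb E(1-t^s)^{-1},\qquad f_s=(1-t^s)^{-1}/Z_s .$$
Expanding (1) gives
$$\frac{D_j}{pZ_s^2}=\frac1{1-\alpha}-\mathbb Ef_s^2,\qquad\frac{N_j}{pZ_s^2}=\mathbb E\,t^{2\gamma}f_s^2 .$$

Both $f_1$ and $f_2$ are increasing with mean one, and $f_1/f_2$ is proportional to $1+t$. So $f_1-f_2$ has mean zero and changes sign at most once, from negative to positive. Consequently $\mathbb E\,\psi(f_1-f_2)\ge0$ for every increasing $\psi$.

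Take $\psi=f_1+f_2$ and $\psi=t^{2\gamma}(f_1+f_2)$. Passing from $s=1$ to $s=2$ then increases the normalized $D_j$ and decreases the normalized $N_j$. This proves $c_j^{1,\gamma}\le c_j^{2,\gamma}$.

Now let $\gamma=1$. Write $N^{(s)}$ for $N_j$ and $T^{(s)}$ for $D_j+N_j$, so that $1-c_j^{s,1}=\min\{1,N^{(s)}/T^{(s)}\}$. With $t_k=\lambda_k/\lambda_j$, let $\Sigma_s=\sum_kt_k^s/(1-t_k^s)$. Then
$$T^{(1)}=l+\frac{(l+\Sigma_1)^2}{p-l},\qquad T^{(2)}=l+\Sigma_2+\frac{(l+\Sigma_2)^2}{p-l}\le T^{(1)}+\Sigma_2,$$
and
$$N^{(1)}+\Sigma_2=\sum_k2(1+t_k)\frac{t_k^2}{(1-t_k^2)^2}\le4N^{(2)} .$$
Therefore
$$\frac{4N^{(2)}}{T^{(2)}}\ge\frac{N^{(1)}+\Sigma_2}{T^{(1)}+\Sigma_2}\ge\min\Big\{1,\frac{N^{(1)}}{T^{(1)}}\Big\},$$
which is the second inequality.

Sharpness follows from Section 4.1, whose spectra can be rotated to satisfy Condition 2 by Corollary 5.5. Finally, Theorem 5.1 gives
$$\Delta(\mathcal T,\mathcal V^{s,1})^2=\dim\mathcal T+d-2\sum_jc_j^{s,1}\|\Pi_{\mathcal T}v_j\|^2+o_P(1),$$
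and $c_j^{1,1}\le c_j^{2,1}\le1$. ∎

**Proof of Corollary 5.3.** The matrices $S$ and $Q$ have the same nonzero eigenvalues. So the overlaps of $U_{nys}$ and $U_{cs}$ are given by (1) with $\gamma=1$ and $n$ in place of $p$. Now $D_j$ decreases in $p$, and $N_j$ decreases in $\gamma$. Together with Theorem 5.2, this gives all the orderings.

For the strict reversal, take $d=1$, $p\gg n$ and $l=2n/5$. Let $n/2$ further eigenvalues equal $2^{-1/s}$, with the rest zero. Then $D_1/n\to-0.1$ for $S$, while $D_1/n\to1.25$ for $Q$. ∎

**Proof of Corollary 5.4.** Work along a subsequence as in Appendix B, and let $g$ and $\alpha$ also denote their limits. By Theorem 5.6(a),
$$l^{-1}\operatorname{tr}(x-B_J/\alpha)^{-1}\to g(z)\quad\text{at }x=\phi(z),$$
for stable $z$. By convexity in $x$, the derivatives converge as well.

We know that $\theta_j/\alpha\to\phi(z_j)$. By (7), this limit is separated from the spectrum of $B_J/\alpha$. Interlacing then gives $m_1/p\to g(z_j)$ and $\alpha m_2/p\to-g'(z_j)/\phi'(z_j)$. Hence
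$$\hat\lambda_j^s\to\alpha\phi(z_j)+\frac{1-\alpha}{g(z_j)}=z_j,\qquad\alpha\Big(1+\frac{(p-l)m_2}{m_1^2}\Big)\to\frac1{\phi'(z_j)} .$$

Step 3 of Appendix B and (10) give $\|Sw_j\|^2/\alpha=\phi'(z_j)\lambda_j^2/c_j^{s,1}+o_P(1)$. Substituting these limits into $\hat c_j$ proves the claim. ∎

**Proof of Corollary 5.5.** Let $F=S^k$, so that $\|F\|_F^2\le\operatorname{tr}S\le l/\epsilon$. For $O=\Xi H$,
$$(O^\top FO)_{ij}=\sum_{r,r'}\varsigma_r\varsigma_{r'}H_{\pi(r)i}H_{\pi(r')j}F_{rr'},$$
where $\varsigma_r$ are independent signs and $\pi$ is a uniform permutation.

By the Hanson–Wright inequality, the terms with $r\ne r'$ sum to $O(\|F\|_F\log p/p)$ with probability at least $1-p^{-4}$.

The terms with $r=r'$ sum to $\operatorname{tr}F/p$ when $i=j$. When $i\ne j$, their sum is the inner product of $(F_{rr}/p)_r$ with a uniform balanced sign vector. Such a vector arises from a random pairing with independent signs, so Hoeffding's inequality gives the same bound.

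Since $l\ge p^\epsilon$, a union bound shows that $O^\top SO$ satisfies Condition 2 with $\epsilon/3$, w.h.p. A Haar matrix has the same law after right multiplication by an independent $\Xi H$. For general $p$, the same entry bound for Haar $O$ follows directly from concentration of quadratic forms on the sphere and polarization. Conditioning on $O$ completes the proof. ∎
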